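# Safe Sample Screening across Kernel Widths for Gaussian Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe sample screening removes samples from a support vector machine (SVM) before training, using a reference solution obtained with another regularization parameter $C$. An SVM with the Gaussian kernel has a second parameter, $\gamma$. We ask whether a reference solution obtained with another $\gamma$ can be used in the same way, without evaluating the new kernel. We show that a small relative change $\epsilon$ of $\gamma$ moves every margin by at most $12\Lambda|\epsilon|W$. Here $W$ is the larger of one and the norm of the reference solution, and $\Lambda$ is an explicit function of the dimension $d$ and of $Cn$, where $n$ is the sample size. It has order $\sqrt d$ when $Cn$ is polynomial in $d$, and order $\log(Cn)$ when $d$ is fixed. The resulting screening test takes $O(n)$ time. We prove that $\Lambda$ is optimal up to an absolute constant whenever $d\ge2$ and $Cn$ exceeds a fixed power of $d$.

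## I. Introduction

Most training samples of an SVM usually lie strictly on one side of the margin. If that side is known beforehand, the dual variable of the sample can be fixed. Ogawa, Suzuki, Suzumura and Takeuchi [1] developed *safe sample screening* tests that certify it from a *reference solution*, trained with another regularization parameter $C_{\rm ref}$. Their Ball Test 1 (BT1) implies that each margin of a Gaussian-kernel SVM moves by at most $|C/C_{\rm ref}-1|\,W$, where $W$ bounds the norm of the reference solution. The test needs only values that the solver has already cached.

Model selection also ranges over the kernel parameter $\gamma$, and the experiments in [1] compute a separate path for each value of it. This suggests a question: *is there a counterpart of BT1 for a change of $\gamma$, and what is its best radius?* Such a change alters the feature space itself. It also disturbs the cancellations among the dual variables, whose sum can be far larger than $W$.

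In this paper we determine the order of the best radius. For a relative change $\epsilon$ of $\gamma$, it is $\Lambda|\epsilon|W$ with

$$
\Lambda\asymp\sqrt d+\sqrt{\frac{d\,\ell}{\log(2+d/\ell)}}+\ell,\qquad \ell=\log(Cn). \tag{1}
$$

Here we take $W\ge1$ and $Cn\ge2$. The upper bound holds for every data set when $|\epsilon|=O(1/\Lambda)$. The matching lower bound holds for $d\ge2$ and $Cn\ge d^{c_0}$, where $c_0$ is an absolute constant. By comparison, the stability theorem of Köhler and Christmann [8] gives a radius of order $Cn\sqrt{|\epsilon|}$ (see §IV-D).

Section II sets up the SVM. Section III presents the test and its optimality. Section IV covers its use in model selection and its relation to earlier work, and Section V concludes. The appendices contain the proofs.

**Notation.** We write $(t)_+=\max\{0,t\}$. The unit point mass at $x$ is $\delta_x$. Signed measures are finite and compactly supported, and $\|\beta\|_1$ is the total variation of $\beta$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute.

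## II. Support vector machine

Let $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, be the training set. Let $\mathcal H_\gamma$ be the reproducing kernel Hilbert space of $K_\gamma(x,x')=\exp(-\gamma\|x-x'\|^2)$, with norm $\|\cdot\|_\gamma$. Every $f\in\mathcal H_\gamma$ satisfies $|f(x)|\le\|f\|_\gamma$. As in [1], there is no separate bias term, and the SVM solution is

$$
f^*_{[\gamma]}\triangleq\arg\min_{f\in\mathcal H_\gamma}\ \Big(\mathcal P_\gamma(f)\triangleq\frac12\|f\|_\gamma^2+C\sum_i(1-y_if(x_i))_+\Big).
$$

For a signed measure $\beta$, put $K_\gamma\beta\triangleq\int K_\gamma(\cdot,x)\,d\beta(x)$, so that $\langle f,K_\gamma\beta\rangle_\gamma=\int f\,d\beta$. We associate with $\alpha\in[0,C]^n$ the measure $\beta=\sum_i\alpha_iy_i\delta_{x_i}$. The dual objective is

$$
\mathcal D_\gamma(\alpha)\triangleq\|\alpha\|_1-\tfrac12\|K_\gamma\beta\|_\gamma^2 .
$$

A pair $(f,\alpha)$ is optimal if and only if $f=K_\gamma\beta$ and

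$$
y_if(x_i)>1\Rightarrow\alpha_i=0,\qquad y_if(x_i)<1\Rightarrow\alpha_i=C. \tag{2}
$$

Following [1], we denote the samples with margin greater than, equal to and less than one by $\mathcal R$, $\mathcal E$ and $\mathcal L$.

## III. Safe Sample Screening across Kernel Widths

### A. Basic idea

Suppose that an optimal pair $(f_{\rm ref},\alpha_{\rm ref})$ is known for $\gamma_{\rm ref}$. We measure the step to a new parameter $\gamma$ by

$$
\epsilon\triangleq1-\gamma_{\rm ref}/\gamma,
$$

and assume $|\epsilon|\le1/2$.

There are two ways to carry a function $K_{\gamma_{\rm ref}}\beta$ into $\mathcal H_\gamma$. We can keep the function, which does belong to $\mathcal H_\gamma$, or we can keep its coefficients. The two results are at distance

$$
\Delta(\beta)\triangleq\|K_\gamma\beta-K_{\gamma_{\rm ref}}\beta\|_\gamma .
$$

We first show that the new solution lies in the ball having these two points as a diameter. We then bound $\Delta(\beta)$ without evaluating $K_\gamma$.

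### B. Ball Test

**Lemma 1.** *Let $f=K_{\gamma_{\rm ref}}\beta$ and $f'=K_\gamma\beta'$ satisfy*

$$
\int(f'-f)\,d(\beta'-\beta)\le0. \tag{3}
$$

*Then*

$$
\|f'-f\|_\gamma^2+\|f'-K_\gamma\beta\|_\gamma^2\le\Delta(\beta)^2 .
$$

*Condition (3) holds for the SVM solutions at $\gamma_{\rm ref}$ and $\gamma$.*

This ball is Ball Test 2 of [1], with feasible solution $f_{\rm ref}$ and with the binary vector relaxed to $\alpha_{\rm ref}/C$. It is also of the type studied in [6]. Our contribution concerns its size.

### C. Width Test

For $B\ge1$, let $k$ be the least positive even integer with $(2+d/k)^k\ge B^4$, and define

$$
\Lambda(d,B)\triangleq\sqrt{k(2k+d)} .
$$

Let $B\ge2$ and $\ell=\log B$. By minimality, $k\log(2+d/k)\asymp\ell$ unless $k=2$. Hence $k\asymp1+\ell/\log(2+d/\ell)$, and $\Lambda(d,B)$ has the order shown in (1).

**Theorem 2 (Diameter bound).** *Suppose that $\|K_{\gamma_{\rm ref}}\beta\|_{\gamma_{\rm ref}}\le W$ and $\|\beta\|_1\le BW$, where $W>0$ and $B\ge1$. Let $\Lambda=\Lambda(d,B)$. If $|\epsilon|\le1/(30\Lambda)$, then*

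$$
\Delta(\beta)\le12\Lambda|\epsilon|W .
$$

Appendix A proves Lemma 1 and Theorem 2. Together with (2), they give the following test.

**Theorem 3 (Width Test).** *Let $W>0$ and $B\ge1$ satisfy $\|f_{\rm ref}\|_{\gamma_{\rm ref}}\le W$ and $\|\alpha_{\rm ref}\|_1\le BW$. Let $\Lambda=\Lambda(d,B)$, $|\epsilon|\le1/(30\Lambda)$ and $r\triangleq12\Lambda|\epsilon|W$. Then*

$$
\sup_x|f^*_{[\gamma]}(x)-f_{\rm ref}(x)|\le\|f^*_{[\gamma]}-f_{\rm ref}\|_\gamma\le r .
$$

*Consequently, every dual optimal solution at $\gamma$ satisfies*

$$
y_if_{\rm ref}(x_i)>1+r\ \Rightarrow\ \alpha_i=0,\qquad y_if_{\rm ref}(x_i)<1-r\ \Rightarrow\ \alpha_i=C .
$$

The choice $W=\max\{1,\|f_{\rm ref}\|_{\gamma_{\rm ref}}\}$, $B=\max\{1,Cn\}$ is always admissible.

### D. Optimality of the Width Test

The test bounds a single margin by a distance in $\mathcal H_\gamma$, so one might expect it to be loose. In the worst case it loses only a constant factor.

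**Theorem 4 (Lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $d\ge2$, $B\ge d^{c_0}$ and $\Lambda=\Lambda(d,B)$. Let $\gamma_{\rm ref},\gamma$ satisfy $0<|\epsilon|\le c_1/\Lambda$. Then there are a training set in $\mathbb R^d$, a value $C$ with $Cn\le B$, and a sample $i$ such that $W\triangleq\|f_{\rm ref}\|_{\gamma_{\rm ref}}\ge1$ and*

$$
y_if_{\rm ref}(x_i)\ge1+c_1\Lambda|\epsilon|W,\qquad y_if^*_{[\gamma]}(x_i)\le1-c_1\Lambda|\epsilon|W .
$$

*The same statement holds with the two margins exchanged.*

Thus both rules of Theorem 3 become unsafe if $12\Lambda$ is replaced by anything smaller than $c_1\Lambda$. In particular, no radius as small as that of BT1 is available for $\gamma$, even in the plane.

The construction, given in Appendix B, uses concentric spheres in a hyperplane and one point displaced slightly from their center. These samples stay in $\mathcal E$. The displacement ties a high-degree radial component of the solution, which is very sensitive to $\gamma$, to its slope across the hyperplane. Nearby samples with flipped labels make the radial components large.

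## IV. Safe Sample Screening in Practice

### A. Kernel path computation

On a grid of kernel parameters, each solution can serve as the reference for the next. The same estimates show how fine the grid needs to be.

**Corollary 5.** *Let $0<\theta\le1$ and $\Lambda=\Lambda(d,\max\{1,Cn\})$. If $|\epsilon|\le\sqrt\theta/(48\Lambda)$, then*

$$
\mathcal P_\gamma(f_{\rm ref})-\mathcal D_\gamma(\alpha_{\rm ref})\le\theta\,\mathcal D_\gamma(\alpha_{\rm ref}).
$$

See Appendix A for the proof. It follows that a geometric grid of

$$
O\big(1+\Lambda\,\theta^{-1/2}\log(\gamma_{\max}/\gamma_{\min})\big)
$$

points provides a pair with relative duality gap at most $\theta$ for every $\gamma\in[\gamma_{\min},\gamma_{\max}]$. The grid depends on the data only through $n$ and $d$.

### B. Other parameters and losses

The two parameters can be changed together. With $\kappa=C/C_{\rm ref}$, inequality (3) holds with the measure $\beta'-\kappa\beta$. The new solution therefore lies in the ball with diameter $[f_{\rm ref},\kappa K_\gamma\beta]$, which is BT1 when $\gamma=\gamma_{\rm ref}$. By (5) below, this diameter has length at most $r+|\kappa-1|(W+r)$.

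Condition (3) expresses only the monotonicity of the subdifferential of the loss. The distance bound in Theorem 3 therefore holds for every finite convex loss, with $\|\beta\|_1$ in place of $\|\alpha_{\rm ref}\|_1$.

### C. Computational complexity

The cached reference margins give $\|f_{\rm ref}\|_{\gamma_{\rm ref}}^2=\sum_i\alpha_{{\rm ref},i}\,y_if_{\rm ref}(x_i)$. Once the scalar $\Lambda$ is computed, the whole test takes $O(n)$ operations and no kernel evaluations.

The constant 12 is conservative. With the likelihood ratio $L$ of Appendix A, formula (4) also gives, for every $u\ge0$,

$$
\Delta(\beta)^2\le uW^2+\|\beta\|_1^2\,\mathbb E(L+L^{-1}-2-u)_+ .
$$

The expectation is a one-dimensional chi-square integral that does not involve the samples. One may use whichever radius is smaller.

### D. Relation with existing approaches

Safe screening was introduced for features by El Ghaoui et al. [4] and developed for samples in [1]–[3]. Those sample tests vary $C$, and the tests in [7] vary the sample weights. Tests based on a duality gap [5], [6] accept any feasible pair. They do, however, need its objective values under the new kernel, which the Width Test avoids.

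The closest results concern stability under a change of kernel. For the hinge loss, Köhler and Christmann [8, Theorem 2.1] bound the change of the margins by $Cn(D+2\sqrt D)$. Here $D$ is the uniform distance between the kernels, which has order $|\epsilon|$ in our setting. Christmann et al. [9] give, among other results, a bound for nested spaces in terms of the Hilbert distance between the kernels. An estimate of that kind is

$$
\Delta(\beta)\le\|\beta\|_1\Delta(\delta_0)=\|\beta\|_1\big((1-\epsilon^2)^{-d/2}-1\big)^{1/2},
$$

which has order $B\sqrt d\,|\epsilon|W$ for small steps. Theorem 2 reduces the dependence on $B$ from linear to at most logarithmic, and Theorem 4 shows that the resulting order is optimal.

Wang et al. [11] trace the SVM solution along a kernel parameter. Giesen et al. [12] construct approximate paths with $O(1/\theta)$ points for general kernel families, with a constant that depends on the problem. Corollary 5 is specific to the Gaussian kernel, and it certifies the gap by keeping the reference function as the primal point.

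Our proofs use classical facts on Laguerre polynomials [13, §5.1] and the explicit description of $\mathcal H_\gamma$ by Steinwart et al. [10].

## V. Conclusion

A reference solution can be reused for safe sample screening across Gaussian kernel widths at the same computational cost as across regularization parameters. The radius must grow by the factor $\Lambda$ in (1). Our lower bound does not cover $d=1$ or $B<d^{c_0}$. Its data sets have many samples and a solution of large norm, and we have not measured screening rates on benchmark data.

## Appendix A. Proofs

After rescaling the inputs, we may assume $\gamma_{\rm ref}=1/2$. We omit the subscript $\gamma$ when it equals $1/2$.

Let $p_\gamma$ be the density of $N(0,2\gamma I)$. The map $g\mapsto\int e^{\mathrm i\omega^\top x}g(\omega)p_\gamma(\omega)\,d\omega$ is an isometry from $\{g\in L^2(p_\gamma):g(-\omega)=\overline{g(\omega)}\}$ onto $\mathcal H_\gamma$ [14, Theorem 10.12]. It sends $\hat\beta(\omega)\triangleq\int e^{-\mathrm i\omega^\top x}d\beta(x)$ to $K_\gamma\beta$.

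Let $\mathbb E$ denote expectation over $\omega\sim N(0,I)$, and put

$$
S\triangleq\tfrac12(\|\omega\|^2-d),\qquad L\triangleq p_\gamma/p_{1/2}=(1-\epsilon)^{d/2}e^{\epsilon\|\omega\|^2/2}.
$$

Since $\mathbb EL^{-1}<\infty$, the function $K\beta$ belongs to $\mathcal H_\gamma$, where it corresponds to $\hat\beta/L$. Hence

$$
\|K_\gamma\beta\|_\gamma^2=\mathbb E\big[|\hat\beta|^2L\big],\qquad\Delta(\beta)^2=\mathbb E\big[|\hat\beta|^2(L-1)^2/L\big]. \tag{4}
$$

Because $|\sqrt L-1|\le|L-1|/\sqrt L$, we also have

$$
\big|\,\|K_\gamma\beta\|_\gamma-\|K\beta\|\,\big|\le\Delta(\beta). \tag{5}
$$

***Proof of Lemma 1.*** Condition (3) says that $\langle f'-f,\,f'-K_\gamma\beta\rangle_\gamma\le0$. The difference of these two vectors has norm $\Delta(\beta)$, and expanding its square gives the inequality.

For SVM solutions, the integral in (3) is $\sum_i(\alpha_i'-\alpha_i)(y_if'(x_i)-y_if(x_i))$. If $\alpha_i'>\alpha_i$, then (2) gives $y_if'(x_i)\le1\le y_if(x_i)$. The opposite case is symmetric, so every term is nonpositive. ∎

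***Proof of Theorem 2.*** Let $\nu$ be the measure $W^{-2}|\hat\beta|^2p_{1/2}\,d\omega$, whose mass is at most one. Write $\|\cdot\|_{(j)}$ for the norm of $L^j(\nu)$. We first bound the moments of $S$ under $\nu$.

Let $\mathrm{La}_j$ be the Laguerre polynomial of degree $j$ and parameter $d/2-1$. With $u=\|\omega\|^2/2$, its generating function is

$$
\sum_j\mathrm{La}_j(u)t^j=(1-t)^{-d/2}e^{-ut/(1-t)} .
$$

This is the density of $N(0,(1-t)I)$ relative to $N(0,I)$. Multiplying by $e^{\mathrm i\omega^\top x}$ and taking expectations therefore gives $e^{-(1-t)z}$, where $z=\|x\|^2/2$. Differentiating at $t=0$ yields

$$
\mathbb E\big[e^{\mathrm i\omega^\top x}\mathrm{La}_j(u)\big]=e^{-z}z^j/j!\in[0,1].
$$

Since $|\hat\beta|^2=\iint e^{\mathrm i\omega^\top(x-x')}d\beta(x)\,d\beta(x')$, we obtain

$$
\int\mathrm{La}_j(u)\,d\nu\le B^2. \tag{6}
$$

The monic polynomials $P_j(S)=(-1)^jj!\,\mathrm{La}_j(S+d/2)$ satisfy

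$$
P_{j+1}=(S-2j)P_j-j(j-1+d/2)P_{j-1}.
$$

The zeros of $P_j$ are thus the eigenvalues of a symmetric tridiagonal matrix with diagonal entries $2i$ and off-diagonal entries $\sqrt{i(i-1+d/2)}$, $i<j$. They lie in $[-\rho,\rho]$ for $\rho=2\sqrt2\sqrt{j(2j+d)}$.

Let $j$ be even. Then $P_j\ge(|S|-\rho)^j$ outside this interval, and $P_j\ge-(2\rho)^j$ inside it. So $(|S|-\rho)_+^j\le P_j+(2\rho)^j$ everywhere, and (6) gives

$$
\|S\|_{(j)}\le\rho+\big(j!B^2+(2\rho)^j\big)^{1/j}\le3\rho+jB^{2/j}.
$$

For $j\ge k$, both $\sqrt{j(2j+d)}$ and $jB^{2/j}$ are at most $\Lambda j/k$. Hence $\|S\|_{(j)}\le9.5\Lambda j/k$. For $j<k$, we have $\|S\|_{(j)}\le\|S\|_{(k)}\le9.5\Lambda$. In both cases, $\|S\|_{(j)}\le4.75\Lambda j$.

Now let $X=\log L$. As $\Lambda^2\ge2d$,

$$
|X-\epsilon S|=\tfrac d2|\epsilon+\log(1-\epsilon)|\le d\epsilon^2/2\le\Lambda^2\epsilon^2/4 .
$$

Put $\chi=5\Lambda|\epsilon|\le1/6$. Then $\|X\|_{(j)}\le\chi j$ for every even $j$. Also $(L-1)^2/L=2\cosh X-2$, and the terms $(\chi j)^j/j!$ and $(\chi(j+1))^{j+1}/(j+1)!$ differ by a factor $\chi(1+1/j)^j\le e\chi$. By (4),

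$$
\frac{\Delta(\beta)^2}{W^2}\le2\sum_{j=2,4,\dots}\frac{(\chi j)^j}{j!}\le\frac{4\chi^2}{1-e^2/36}\le144\Lambda^2\epsilon^2 .\qquad∎
$$

Appendix B needs one more consequence. Since $2e\chi\le e/3<1$,

$$
\|L-1-X\|_{(2)}\le\sum_{j\ge2}\|X\|_{(2j)}^j/j!\le\sum_{j\ge2}(2e\chi)^j=O(\chi^2).
$$

So, under the hypotheses of Theorem 2,

$$
\big(\mathbb E\big[|\hat\beta|^2(L-1-\epsilon S)^2\big]\big)^{1/2}=O(\Lambda^2\epsilon^2W). \tag{7}
$$

***Proof of Corollary 5.*** Let $M=\|\alpha_{\rm ref}\|_1\in(0,Cn]$, and let $\beta$ be the reference measure. By (2),

$$
C\sum_i(1-y_if_{\rm ref}(x_i))_+=M-\int f_{\rm ref}\,d\beta .
$$

The integral equals $\|f_{\rm ref}\|^2$, so $\|f_{\rm ref}\|^2\le M$. It also equals $\langle f_{\rm ref},K_\gamma\beta\rangle_\gamma$, so the duality gap at $\gamma$ is exactly $\Delta(\beta)^2/2$.

Theorem 2 with $W=\sqrt M$ gives $\Delta(\beta)\le\sqrt{\theta M}/4$. The gap is therefore at most $\theta M/32$. By (5), $\mathcal D_\gamma(\alpha_{\rm ref})\ge M-\frac12(5/4)^2M=7M/32$. ∎

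## Appendix B. Proof of Theorem 4

Fix $d\ge2$ and an integer $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Put

$$
\Gamma=\Gamma_m\triangleq(2+d/m)^m,\qquad\lambda\triangleq\sqrt{m(2m+d)} .
$$

Then $d\le\Gamma$, $2^m\le\Gamma$ and $\sqrt d\le\lambda/\sqrt m$. The sequence $\Gamma_m$ increases, and $\Gamma_{m+1}\le\Gamma_m^2$. For an integer $j\ge1$, we have $2+d/m\le(2+d/(jm))^{1+\log_2j}$, so $\Gamma_{jm}\ge\Gamma_m^{j/(1+\log_2j)}$. Consequently,

$$
\Lambda(d,B)\asymp\lambda\quad\text{whenever }\ \Gamma\le B\le\Gamma^{O(1)}. \tag{8}
$$

We build a weighted data set around $\gamma=1/2$ and discretize it at the end.

**Step 1. Coordinates.** We identify $f\in\mathcal H$ with $F=e^{\|x\|^2/2}f$, denoted by the corresponding capital letter. In this representation the monomials are orthogonal, with $\|x_1^{j_1}\cdots x_d^{j_d}\|^2=j_1!\cdots j_d!$ [10]. Differentiation in a coordinate is adjoint to multiplication by it. The Fourier multiplier $S$ acts on $f$ as $-\frac12(\nabla^2+d)$, and hence on $F$ as

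$$
SF=x^\top\nabla F-\tfrac12\nabla^2F-\tfrac12\|x\|^2F .
$$

Write $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$, $s=\|x'\|^2/2$ and $a=(d-1)/2$. On functions of $s$, let $A$ be multiplication by $s$, and let $N=s\,\partial_s$. Then $A^*=\frac12\nabla^2$ and $A^*s^j=j(j-1+a)s^{j-1}$. The functions $e_j=s^j/\|s^j\|$ are orthonormal, and

$$
Ae_j=\sqrt{(j+1)(j+a)}\,e_{j+1},\qquad Ne_j=je_j. \tag{9}
$$

For functions $U(s)$ and $G(t)$, we have $\|UG\|=\|U\|\|G\|$ and

$$
SU=(2N-A-A^*)U-\tfrac12t^2U,\qquad SG=tG'-\tfrac12G''-\tfrac12t^2G-sG. \tag{10}
$$

**Step 2. A radial function concentrated near degree $m$.** Let $s_i=i/1000$ and $Z_i=\sum_je_j(s_i)e_j$ for $0\le i\le m$. The $Z_i$ represent evaluation at $s_i$. They are linearly independent, and $Z_0=1$.

Let $U=\sum_ju_je_j$ be the unit vector in their span that is orthogonal to $Z_1,\dots,Z_m$ and has $\eta\triangleq U(0)>0$. Both $sU$ and $s^2U$ vanish at $s_0,\dots,s_m$, so

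$$
\langle U,AU\rangle=\langle U,A^2U\rangle=0. \tag{11}
$$

We claim that

$$
|u_j|\le e^{6s_m}2^{-|j-m|}\le2^{m/100-|j-m|}. \tag{12}
$$

Consider polynomial interpolation of $s^j$ at any distinct nodes in $[0,s_m]$. A divided difference of order $p$ is at most $\binom jp s_m^{j-p}$ in absolute value. By Newton's formula, the coefficient of $s^i$ in the interpolant has absolute value at most

$$
\sum_{p=i}^j\binom jp\binom pi s_m^{j-i}=\binom ji(2s_m)^{j-i}.
$$

By (9) and $a\ge1/2$, we have $\|s^i\|/\|s^j\|\le2^{(j-i)/2}i!/j!$. So the coefficient $R_{ji}$ of $e_i$ in the interpolant of $e_j$ satisfies $|R_{ji}|\le(3s_m)^{j-i}/(j-i)!$. We use this in two ways.

- For $j>m$, interpolate at $s_0,\dots,s_m$. This preserves inner products with $U$, so $u_j=\sum_{i\le m}R_{ji}u_i$.
- For $i<m$, interpolate at $s_1,\dots,s_m$. The interpolant of $U$ is zero, so $u_i=-\sum_{j\ge m}R_{ji}u_j$.

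In both cases, (12) follows from $|u_j|\le1$ and $\sum_{p\ge p_0}(3s_m)^p/p!\le2^{-p_0}e^{6s_m}$.

By (12), $\eta=u_0\le2^{-0.99m}$. Splitting the sum at $|j-m|=m/20$ also gives $\|(N-m)U\|\le m/10$. Thus $\langle U,NU\rangle\ge0.9m$ and $\|NU\|\le1.1m$. It follows from (9) that

$$
\|AU\|\ge0.9m,\qquad\|A^*U\|\le\|AU\|\asymp\lambda .
$$

Using (11), we conclude that

$$
\langle(2N-A-A^*)U,AU\rangle=2\langle(N-m)U,AU\rangle-\|AU\|^2\le-\tfrac79\|AU\|^2. \tag{13}
$$

**Step 3. The margin set.** For $1\le i\le m$, let $E_i$ be the sphere $\{t=0,\ s=s_i\}$. Let $E_0$ be the single point $(\eta,0)$. Let $\sigma_i$ be the uniform probability measure on $E_i$, and let $\Pi$ be the orthogonal projection onto $\mathcal V\triangleq\operatorname{span}\{K\sigma_0,\dots,K\sigma_m\}$.

In the representation of Step 1, $\mathcal V$ is spanned by $Z_1,\dots,Z_m$ and $e^{\eta t}$. Put

$$
T=(e^{\eta t}-1)/\eta,\qquad V=U+T .
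$$

The component of the constant $1$ orthogonal to $Z_1,\dots,Z_m$ is $\eta U$, and $T$ is orthogonal to all functions of $s$. Therefore $\mathcal V$ is the orthogonal sum of $\operatorname{span}\{Z_1,\dots,Z_m\}$ and $\mathbb RV$. Moreover, $V$ vanishes on $E_1,\dots,E_m$.

For $\tau\in[1/2,3/2]$, let $x_\tau=(\tau,0)$ and $h=(I-\Pi)K\delta_{x_\tau}$. Then $\|h\|\le1$ and

$$
H=e^{-\tau^2/2}\Big(\eta U+e^{\tau t}-1-\frac{V(x_\tau)}{\|V\|^2}V\Big).
$$

Here $V(x_\tau)=\tau+O(\eta)$ and $\|V\|^2=2+O(\eta)$. Thus $H=-bU+G(t)$, where $1/5\le b\le1$ and $G$ is a combination of $1$, $e^{\tau t}$ and $T$ with bounded coefficients. By (10),

$$
SH=-b(2N-A-A^*)U+O(\sqrt d),
$$

with the error measured in norm.

Next define

$$
Q=\big(s+\tfrac12(t-\eta)(t-1)\big)V .
$$

It vanishes on every $E_i$, so $\Pi q=0$. Also $\|Q-AU\|=O(\sqrt d)$. Since $\sqrt d\le\lambda/\sqrt m$, inequality (13) gives, uniformly in $\tau$,

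$$
\|q\|\asymp\lambda,\qquad\|Sh\|=O(\lambda),\qquad\langle Sh,q\rangle\gtrsim\lambda^2. \tag{14}
$$

Direct evaluation gives

$$
-q(x_{1/2})\gtrsim1,\qquad q(x_{3/2})\gtrsim1. \tag{15}
$$

**Step 4. Size of the coefficients.** For $\gamma\in[1/4,1]$ and $0\le i\le m$, let $\psi_i$ be the multiple of

$$
e^{-\gamma\|x\|^2}\prod_{0\le j\le m,\ j\ne i}\frac{s-s_j}{s_i-s_j}
$$

that equals one on $E_i$. It vanishes on the other $E_j$, and the multiplier is $e^{O(m)}$. For $j\le m$, rescaling and (9) give

$$
\|e^{-\gamma\|x\|^2}s^j\|_\gamma=(2\gamma)^{-j}\|s^j\|\le(2a+2m)^j .
$$

Since $i!(m-i)!\ge(m/(2e))^m$,

$$
\|\psi_i\|_\gamma\le e^{O(m)}\frac{(2a+3m)^m}{i!(m-i)!}\le\Gamma^{O(1)} .
$$

If $g=\sum_ig_iK_\gamma\sigma_i$, then $g_i=\langle g,\psi_i\rangle_\gamma$. So the $K_\gamma\sigma_i$ are linearly independent, and

$$
\sum_i|g_i|\le\Gamma^{O(1)}\|g\|_\gamma. \tag{16}
$$

In particular, $v=\sum_iv_iK\sigma_i$ with $\sum_i|v_i|\le\Gamma^{O(1)}$. Likewise, $h=K\mu$ with $\mu=\delta_{x_\tau}-\sum_i\mu_i\sigma_i$ and $\|\mu\|_1\le\Gamma^{O(1)}$.

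**Step 5. A solution in the direction of $q$.** Let $0<\zeta\le1/m$ and $\bar x=((1+\eta)/2,0)$. Let $\tilde\sigma_i$ be the law of

$$
\tilde x=x+\zeta\xi+\zeta^2(x-\bar x)/d,
$$

where $x\sim\sigma_i$ and $\xi$ is an independent uniform unit vector in $\mathbb R^d$. Since $\|x-\bar x\|\le\sqrt m$, we have $\|\tilde x-x\|\le2\zeta$.

The second and third derivatives of $x\mapsto K(\cdot,x)\in\mathcal H$ in unit directions have norm $O(1)$. By Taylor's formula, the average of $K(\cdot,\tilde x)$ over $\xi$ is

$$
K(\cdot,x)+\frac{\zeta^2}{d}\Big[(x-\bar x)^\top\nabla_x+\tfrac12\nabla_x^2\Big]K(\cdot,x)+O(\zeta^3).
$$

The operator in brackets multiplies $K(z,x)$ by $\frac12(\|z-\bar x\|^2-\|x-\bar x\|^2-d)$. The term $\|x-\bar x\|^2$ is constant on each $E_i$. In the coordinates of $z$, the term $\frac12\|z-\bar x\|^2$ equals $s+\frac12(t-\eta)(t-1)$ up to a constant. Hence the signed measure $\pi\triangleq d\,\zeta^{-5/2}\sum_iv_i\tilde\sigma_i$ satisfies

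$$
(I-\Pi)K\pi=\zeta^{-1/2}q+O(\zeta^{1/2}\Gamma^{O(1)}).
$$

Choose signs $y_i$ with $y_iv_i\le0$. For $\gamma\in[1/4,1]$, define

$$
\beta_\gamma=\pi+\sum_ig_i(\gamma)\sigma_i,\qquad f_\gamma=K_\gamma\beta_\gamma,
$$

where the coefficients are determined by $\int f_\gamma\,d\sigma_i=y_i$ for all $i$. All these measures are invariant under orthogonal maps of $x'$, so $f_\gamma=y_i$ everywhere on $E_i$.

Write $f=f_{1/2}$ and $\beta=\beta_{1/2}$. We have $\Pi f=\Pi\sum_iy_i\psi_i$ and $(I-\Pi)f=(I-\Pi)K\pi$. Therefore

$$
\|\zeta^{1/2}f-q\|\le\zeta^{1/2}\Gamma^{O(1)} .
$$

Take $\zeta$ to be a fixed negative power of $\Gamma$, so small that this error and $\zeta^{1/2}\lambda$ are both at most $1/\Gamma$. Put $W_0=\|f\|\asymp\zeta^{-1/2}\lambda$. By (14)–(16),

$$
\langle Sh,f\rangle\gtrsim\lambda W_0,\qquad f(x_{1/2})<-1,\qquad f(x_{3/2})>1, \tag{17}
$$

and $W_0\ge4$, $\zeta W_0=O(1/\Gamma)$, $\|\beta\|_1\le\Gamma^{O(1)}$.

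**Step 6. Movement at $x_\tau$.** Let $\epsilon'=1-1/(2\gamma)$, and assume $0<|\epsilon'|\le c/\lambda$ for a small absolute constant $c$. By (8), Theorem 2 and (7) apply to $\beta$ with $W=W_0$, and to $\mu$ with $W=1$. In both cases $\Lambda=O(\lambda)$.

The functions $f_\gamma$ and $f$ agree on every $E_i$, so (3) holds with equality. Lemma 1 and (5) give

$$
\|K_\gamma(\beta_\gamma-\beta)\|_\gamma=O(\lambda|\epsilon'|W_0),\qquad W_0/2\le\|f_\gamma\|_\gamma\le2W_0. \tag{18}
$$

The same agreement gives $f_\gamma(x_\tau)-f(x_\tau)=\int(f_\gamma-f)\,d\mu$. As $h\perp\mathcal V$, we also have $\int f\,d\mu=\int h\,d\beta=\int h\,d\beta_\gamma$. Thus

$$
\begin{aligned}
f_\gamma(x_\tau)-f(x_\tau)&=\mathbb E\big[\overline{\hat\mu}\,\hat\beta_\gamma(L-1)\big]\\
&=\epsilon'\langle Sh,f\rangle+\mathbb E\big[\overline{\hat\mu}(L-1-\epsilon'S)\hat\beta\big]+\mathbb E\Big[\overline{\hat\mu}\,\frac{L-1}{\sqrt L}\cdot\sqrt L(\hat\beta_\gamma-\hat\beta)\Big].
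\end{aligned}
$$

Apply the Cauchy–Schwarz inequality to the last two terms. The first is $O(\lambda^2\epsilon'^2W_0)$ by (7) for $\mu$. The second is at most $\Delta(\mu)\|K_\gamma(\beta_\gamma-\beta)\|_\gamma$, which has the same order by (18). After decreasing $c$, inequality (17) gives

$$
\frac{f_\gamma(x_\tau)-f(x_\tau)}{\epsilon'}\gtrsim\lambda W_0. \tag{19}
$$

**Step 7. The training set.** By (16) and (18), there is $J\le\Gamma^{O(1)}$ with $|g_i(\gamma)|\le J$ throughout the range of Step 6. Define a measure $\mathfrak m$ on labeled points by including, for each $i$:

- $\tilde\sigma_i$ with label $-y_i$ and mass $d\,\zeta^{-5/2}|v_i|$;
- $\sigma_i$ with label $-y_i$ and mass $J$;
- $\sigma_i$ with label $y_i$ and mass $2J$.

Its total mass $|\mathfrak m|$ is at most $\Gamma^{c_2}$ for an absolute constant $c_2\ge1$.

The function $f_\gamma$ is Lipschitz with constant $\sqrt{2\gamma}\|f_\gamma\|_\gamma$. Hence $|f_\gamma-y_i|=O(\zeta W_0)<1$ on the support of $\tilde\sigma_i$. The first two groups therefore have negative margins, and we give them their full dual mass. The third group has margin one, and we give it dual mass $J+y_ig_i(\gamma)\in[0,2J]$. The resulting signed measure is $\beta_\gamma$. By the subgradient condition, $f_\gamma$ minimizes

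$$
\tfrac12\|\varphi\|_\gamma^2+\int(1-y\varphi(x))_+\,d\mathfrak m\qquad\text{over }\varphi\in\mathcal H_\gamma. \tag{20}
$$

Now let $B\ge d^{c_0}$ with $c_0=2m_0c_2$, and take the largest $m$ with $\Gamma_m^{c_2}\le B$. Since $\Gamma_{m_0}\le d^{2m_0}$, we have $m\ge m_0$. Also $B\le\Gamma_m^{2c_2}$, so $\Lambda(d,B)\asymp\lambda$ by (8).

Rescale the inputs so that $1/\gamma_{\rm ref}+1/\gamma=4$. The two parameters then have the opposite values $\epsilon'=\mp\epsilon/(2-\epsilon)$, both in the range of Step 6 if $c_1$ is small. For either label $y^\circ=\pm1$, (17) provides $\tau$ with $f(x_\tau)=y^\circ$. By (19), the margins of $(x_\tau,y^\circ)$ at the two parameters lie on opposite sides of one, each at distance $\gtrsim\lambda|\epsilon|W_0$. The choice of $y^\circ$ determines which is larger.

Finally, take $n$-point training sets consisting of $(x_\tau,y^\circ)$ and points in the support of $\mathfrak m$, with empirical distributions converging weakly to $\mathfrak m/|\mathfrak m|$. Set $C=|\mathfrak m|/n$, so that $Cn\le B$. At either parameter, all minimizers have squared norm at most $2|\mathfrak m|$. On that ball the hinge losses are uniformly bounded and uniformly Lipschitz in $x$, so the SVM objectives converge uniformly to (20). By strong convexity, their minimizers converge in norm.

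For large $n$, the two margin inequalities therefore persist with half their slack, and $1\le W\le3W_0$ by (18). Decreasing $c_1$ completes the proof. ∎
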